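\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\def\calL{\mathcal L}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\E}{\mathbb E}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\begin{document}

\title{Potts model, isolating cuts and sublogarithmic maxflow overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kovtun's method fixes part of an optimal labeling of a Potts energy with $k$ labels. Gridchyn and Kolmogorov showed how to run it at the cost of $O(\log k)$ maxflow computations. The same factor appears in the isolating cut lemma of Li and Panigrahi. We show that this factor is not necessary when there are many labels. For a graph of size $m$ with integer costs bounded by $U$, we reduce both problems to maxflow problems of expected total size $m\cdot 2^{O(\sqrt{\log\log(mU)})}$. Apart from reading the input, the remaining work obeys the same bound. The reduction is randomized, and its output is always exact. For polynomially bounded costs the overhead is $(\log m)^{o(1)}$, whatever the number of labels.

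The algorithm keeps a short list of candidate labels at each node outside an exceptional set, and drives the weight of the boundary of that set to zero. Its analysis rests on a bound for triple overlaps of minimum cuts and on the Lov\'asz--Cherkassky multiflow theorem.
\end{abstract}

\section{Introduction}

Minimizing a Potts energy is a standard way to label the pixels of an image, and it is NP-hard for $k\ge3$ labels~\cite{BVZ}. Kovtun~\cite{Kovtun} observed that one minimum cut per label determines part of an optimal solution. Gridchyn and Kolmogorov~\cite{GK} obtained all $k$ of these cuts from $\lceil 1+\log_2k\rceil$ maxflow computations on graphs of the original size. Each computation halves the set of labels that remain possible at a node.

We measure such a reduction by its {\em overhead}: the total size of the maxflow problems that it solves, divided by the size $m$ of the graph. Our main result lowers the overhead from $O(\log k)$ to an expected
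\begin{equation}
\min\Big\{O(\log k),\;2^{O(\sqrt{\log\log(mU)})}\Big\},
\label{eq:overhead}
\end{equation}
where the costs are integers bounded by $U$. If $U=m^{O(1)}$, the second term is smaller than every fixed power of $\log m$. It is then $(\log k)^{o(1)}$ as soon as $\log k\ge(\log m)^{\epsilon}$ for a fixed $\epsilon>0$. The same bound holds for computing all minimum isolating cuts of an undirected graph. We do not improve on~\cite{GK} for constant $k$ or for arbitrary real costs.

The idea is to avoid learning the label of a node one bit at a time. After a few random halvings, the labels that have not yet been told apart are only weakly connected to each other. A crude approximation can then separate them, and one exact cut confines the possible errors to a set with a light boundary. To repeat this cheaply at all scales of the weights, we use a recursion in which each scale sees only a small part of the graph.

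\myparagraph{Other related work}
Halving the set of terminals was used earlier for multiflows by Ibaraki, Karzanov and Nagamochi~\cite{IKN}. It also gives the isolating cut lemma of Li and Panigrahi~\cite{LP} and of Abboud, Krauthgamer and Trabelsi~\cite{AKT}. Hirai and Oki~\cite{HO} represent all minimizers of the relaxation in~\cite{GK}, and He, Huang and Saranurak~\cite{HHS} compute maximal isolating cuts. All of these algorithms pay a factor $\log k$. Iwata, Wahlstr\"om and Yoshida~\cite{IWY} use a single cut, but in a network $k$ times larger. We know of no earlier reduction to maxflow with sublogarithmic overhead and comparably little additional work.

The parametric formulation in~\cite{GK} avoids the factor $\log k$ if one uses push-relabel~\cite{GGT}, or a solver for a more general problem such as minimum-cost flow. Our reduction works with any routine for undirected minimum $s$-$t$ cuts. Maxflow can now be solved in almost-linear time~\cite{Chen}, and a recent preprint gives near-linear time~\cite{Wice}. For this reason we do not allow the reduction to hide any logarithmic factor in the work done outside the maxflow calls.

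\section{Preliminaries}\label{sec:prelim}

Let $(V,E)$ be a graph, let $m=|V|+|E|$, and let $\calL$ be a set of $k\ge2$ labels. The Potts energy of $x\in\calL^V$ is
$$
f(x)=\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}\lambda_{ij}[x_i\ne x_j],\qquad\lambda_{ij}\ge0 .
$$
Put $g_i(a)=f_i(a)-\min_{b\ne a}f_i(b)$. Up to a constant, Kovtun's binary problem for label $a$ is to minimize
$$
f^a(Y)=\sum_{i\in Y}g_i(a)+\sum_{\{i,j\}\in E:\ |\{i,j\}\cap Y|=1}\lambda_{ij}
$$
over $Y\subseteq V$. This function is submodular, so it has a unique minimal minimizer $Y_a$.

\begin{thm}[\cite{Kovtun}]
If $Y$ minimizes $f^a$, then in any labeling $x$ we can assign label $a$ to all nodes of $Y$ without increasing $f(x)$.
\end{thm}

All logarithms are binary, and time is measured on a RAM with words of $O(\log(mUk))$ bits. Our main result is the following.

\begin{thm}\label{th:main}
Suppose that all $f_i(a)$ and $\lambda_{ij}$ are integers of absolute value at most $U$. There is a randomized algorithm that always outputs the sets $Y_a$ for all $a\in\calL$, with the following bounds.
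\begin{itemize}
\item[(a)] It solves maxflow problems of expected total size $m\cdot2^{O(\sqrt{\log\log(mU)})}$. Each is undirected, has size $O(m)$, and has integer capacities bounded by $(mU)^{O(1)}$.
\item[(b)] Its other work takes expected time $O(k|V|)+m\cdot2^{O(\sqrt{\log\log(mU)})}$.
\end{itemize}
\end{thm}

The term $O(k|V|)$ is the time to read the unary costs. Suppose that a maxflow problem of size $m$ with such capacities takes time ${\rm MF}(m)$, where ${\rm MF}(m)/m$ is non-decreasing. Then the rest of the expected running time is ${\rm MF}(O(m))\cdot2^{O(\sqrt{\log\log(mU)})}$. Using~\cite{GK} when $k$ is small gives~\eqref{eq:overhead}.

We will derive Theorem~\ref{th:main} from a statement about cuts. Graphs are undirected, have positive integer weights $c$, and may have parallel edges. For a vertex set $W$, let $\delta(W)$ be the set of edges leaving it and let $c(W)$ be their weight. The weight of the edges between disjoint sets is $c(W,W')$, and we abbreviate $c(\{v\})$ to $c(v)$. The {\em volume} of $W$ is $\vol(W)=\sum_{v\in W}(1+\deg v)$, where $\deg v$ counts edges and ignores their weights. The {\em cost} of a procedure is the total size of its maxflow problems plus the time of its other work.

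\begin{defn}
A set $X$ is {\em anchored} in a set $B$ if $c(X\setminus W)>c(X)$ for every non-empty $W\subseteq X\setminus B$. Equivalently, every such $W$ satisfies
\begin{equation}
c(W,X\setminus W)>\tfrac12\,c(W).
\label{eq:anchored}
\end{equation}
\end{defn}

A set anchored in $B$ is also anchored in every superset of $B$. The next lemma is the usual uncrossing argument.

\begin{lem}\label{lem:contain}
Let $S$ minimize $c(S)$ subject to $B\subseteq S\subseteq B'$. If $X\subseteq B'$ is anchored in $B$, then $X\subseteq S$.
\end{lem}
\begin{proof}
Otherwise $c(X\cap S)>c(X)$, and submodularity gives $c(X\cup S)<c(S)$.
\end{proof}

\begin{thm}\label{th:lists}
Let $G$ be a graph of size $O(m)$ and total weight at most $2mU$, with a set $T$ of terminals. At expected cost $m\cdot2^{O(\sqrt{\log\log(mU)})}$ one can compute, for every non-terminal $v$, a list $\Lambda(v)\subseteq T$ of size $2^{O(\sqrt{\log\log(mU)})}$ with the following property. If $v\in X$, where $X\cap T=\{a\}$ and $X$ is anchored in $\{a\}$, then $a\in\Lambda(v)$. The individual maxflow problems are as in Theorem~\ref{th:main}(a).
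\end{thm}

\begin{proof}[Proof of Theorem~\ref{th:main} from Theorem~\ref{th:lists}]
Choose $a_i\in\arg\min f_i$ and put $u_i=-g_i(a_i)\in[0,2U]$. Then $g_i(a)\ge u_i$ for $a\ne a_i$. Let $T=\{a_i\mid i\in V\}$. For $a\notin T$ all $g_i(a)$ are non-negative, so $Y_a=\varnothing$.

Form $G$ on $V\cup T$ from the edges of $E$ with weights $\lambda_{ij}$ and the edges $\{i,a_i\}$ with weights $u_i$, omitting edges of weight zero. For $a\in T$,
$$
f^a(Y)=const+c(Y\cup\{a\})+\sum_{i\in Y:\ a_i\ne a}(g_i(a)-u_i).
$$
Removing a non-empty set from $Y_a$ strictly increases $f^a$ and does not increase the last sum. Hence $Y_a\cup\{a\}$ is anchored in $\{a\}$, and $Y_a\subseteq\{i\mid a\in\Lambda(i)\}$. One maxflow computation restricted to the latter set finds $Y_a$. Node $i$ takes part in $|\Lambda(i)|$ of these computations.
\end{proof}

Section~\ref{sec:alg} proves Theorem~\ref{th:lists}, except for one subroutine and some bookkeeping, which are in Section~\ref{sec:details}. Section~\ref{sec:isolating} gives the consequences for isolating cuts and $k$-submodular functions, and Section~\ref{sec:conclusion} concludes.

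\section{Algorithm for computing the lists}\label{sec:alg}

An {\em instance} is a graph $G$ whose vertices are the terminals $T$, a special vertex $s$, and a set $F$ of {\em free} vertices. Every edge has a free end. The instance comes with sets $X_a$ for $a\in T$, unknown to the algorithm, such that
$$
X_a\cap T=\{a\},\qquad s\in X_a,\qquad X_a\mbox{ is anchored in }\{a,s\}.
$$
The vertex $s$ stands for a part of the graph that is being ignored and that might support any label. The sets $X_a$ may overlap. We write $M=\vol(F)$.

\begin{defn}
A {\em state} $(Q,\Lambda)$ consists of a set $Q$ with $s\in Q\subseteq F\cup\{s\}$ and of lists $\Lambda(v)\subseteq T$ for $v\in F\setminus Q$, such that $a\in\Lambda(v)$ whenever $v\in X_a\cap(F\setminus Q)$.
\end{defn}

We start from the trivial state $Q=F\cup\{s\}$ and decrease $c(Q)$. Throughout, $L=\lceil\log(4mU)\rceil$ refers to the original input. All instances that arise will have volume and total weight $2^{O(L)}$. We use four subroutines.

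\myparagraph{Flooding}
The first subroutine bounds how far a label can spread into a set through given edges. It resembles the trimming step of expander decomposition~\cite{SW}.

\begin{lem}\label{lem:flood}
Given $Z\subseteq F$ and $P\subseteq\delta(Z)$, one can find at cost $O(\vol(Z))$ a set $W={\tt FLOOD}(Z,P)\subseteq Z$ with $c(W)\le2c(P)$ and the following property. If all edges of $\delta(Z)$ with both ends in $X_a$ belong to $P$, then $X_a\cap Z\subseteq W$.
\end{lem}
\begin{proof}
Keep only the edges incident to $Z$. Replace the outer end of each edge of $P$ by a source $\sigma$, and the outer end of each other edge of $\delta(Z)$ by a sink. Let $\{\sigma\}\cup W$ be a minimum cut. Its value is $c(W)+c(P)-2c(P\cap\delta(W))$, and the value of $\{\sigma\}$ is $c(P)$. So $c(W)\le2c(P)$. Under the stated condition, \eqref{eq:anchored} shows that $\{\sigma\}\cup(X_a\cap Z)$ is anchored in $\{\sigma\}$ in the new graph. Now apply Lemma~\ref{lem:contain}.
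\end{proof}

\myparagraph{Zones}
The second subroutine performs $r$ rounds of the halving in~\cite{GK,LP}, with random halves. It differs in that a set $H$, with $s\in H\subseteq F\cup\{s\}$, lies on the source side of every cut. The cuts may therefore overlap, and vertices covered three times are moved into $H$.

\begin{algorithm}[h]
\caption{~~{\tt ZONES}$(G,H,r)$}
\begin{algorithmic}[1]
\STATE give each $a\in T$ an independent uniform {\em color} $\chi(a)\in\{0,1\}^r$; for a string $w$, let $A_w$ be the set of terminals whose color begins with $w$
\STATE set $H_0=H$, and $Z_w=F\setminus H$ for the empty string $w$
\FOR{$j=1,\ldots,r$}
\STATE for each $w\in\{0,1\}^j$, with prefix $w'$ of length $j-1$, find $S_w$ minimizing $c(S)$ subject to $A_w\cup H_{j-1}\subseteq S\subseteq A_w\cup H_{j-1}\cup Z_{w'}$
\STATE let $H_j$ consist of $H_{j-1}$ and all vertices lying in at least three of these sets $S_w$
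\STATE set $Z_w=S_w\setminus(A_w\cup H_j)$ for each $w\in\{0,1\}^j$
\ENDFOR
\STATE return $H'=H_r$ and the sets $A_w$, $Z_w$ for $w\in\{0,1\}^r$
\end{algorithmic}
\end{algorithm}

For a graph $G$ with terminals, let $\nu_a(G)$ be the least value of $c(X)$ over sets $X$ that contain $a$ and no other terminal. Here $s$ counts as an ordinary vertex. Put $N(G)=\sum_a\nu_a(G)$. The next two lemmas are the core of the argument, and they are proved in Section~\ref{sec:zones}.

\begin{lem}\label{lem:zones}
For $r\ge1$, {\tt ZONES} has cost $O(rM)$, and its output satisfies the following.
\begin{itemize}
\item[(a)] Each vertex lies in at most two of the sets $A_w\cup Z_w$.
\item[(b)] $c(H')\le3^rc(H)$.
\item[(c)] If $a\in A_w$, $X\cap T=\{a\}$ and $X$ is anchored in $H\cup\{a\}$, then $X\subseteq A_w\cup Z_w\cup H'$.
\item[(d)] $c(A_w\cup Z_w)\le\sum_{a\in A_w}\nu_a(G)+2\cdot3^rc(H)$ for every $w$.
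\end{itemize}
\end{lem}

\begin{lem}\label{lem:decay}
If $p\ge16$ is a power of two and $r=2\log p$, then
$$
\E\sum_wN(G[A_w\cup Z_w])\le\frac{21}{p}\,N(G)+24\,p^7c(H).
$$
\end{lem}

\myparagraph{Children and lifting}
A state $(Q,\Lambda)$ and the output of {\tt ZONES} define a new instance $G'$ with the same terminals. For each color $w$ define a partial map on the vertices of $G$:
$$
\pi_w(v)=\begin{cases}
v&\mbox{if }v\in A_w,\\
s&\mbox{if }v\in H',\\
(v,w)&\mbox{if }v\in Z_w\cap Q,\\
a&\mbox{if }v\in Z_w\setminus Q\mbox{ and }\Lambda(v)\cap A_w=\{a\}.
\end{cases}
$$
A vertex $v\in Z_w\setminus Q$ with $|\Lambda(v)\cap A_w|\ge2$ is {\em ambiguous} for $w$. For such a vertex we set $\pi_w(v)=(v,w)$ in the {\em full child}, and $\pi_w(v)=s$ in the {\em reduced child}. Elsewhere $\pi_w$ is undefined.

The free vertices of $G'$ are the pairs $(v,w)$ that occur as values. An edge $\{u,v\}$ of $G$ has an {\em image} $\{\pi_w(u),\pi_w(v)\}$ of the same weight whenever both values are defined and at least one is a pair. These images are the edges of $G'$, and we denote their weights by $c'$. For $a\in A_w$ put $X'_a=\pi_w(X_a)$. Finally, put
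$$
Q'=\{s\}\cup\{(v,w)\mid v\in Z_w\cap Q\},\qquad\Lambda'(v,w)=\Lambda(v)\cap A_w\quad\mbox{for }(v,w)\notin Q'.
$$
By Lemma~\ref{lem:zones}(a), the free vertices of $G'$ have volume at most $2M$.

\begin{lem}\label{lem:lift}
Either child $G'$ is an instance, and $(Q',\Lambda')$ is a state of it. Any state $(Q^*,\Lambda^*)$ of $G'$ can be {\em lifted} to a state $(Q^+,\Lambda^+)$ of $G$ with
\begin{equation}
c(Q^+)\le c(H')+2c'(Q^*)+2c'(s).
\label{eq:lift}
\end{equation}
A free vertex outside $Q\cup Q^+$ keeps its list. A vertex of $Q\setminus Q^+$ receives the union of at most two lists $\Lambda^*(v,w)$ with $(v,w)\in Q'\setminus Q^*$. If all lists have size at most $\ell$, then building the child and lifting cost $O(\ell M)$.
\end{lem}
\begin{proof}
Let $a\in A_w$. By Lemma~\ref{lem:zones}(c) and the definition of a state, $\pi_w$ is defined on all of $X_a$ and sends each of its vertices to $a$, to $s$ or to a pair. Let $W'$ be a non-empty set of pairs in $X'_a$, and let $W\subseteq X_a$ be its preimage. Every edge from $W$ to $X_a\setminus W$ has an image from $W'$ to $X'_a\setminus W'$, while $c'(W')\le c(W)$. So \eqref{eq:anchored} is preserved, and $G'$ is an instance. If $(v,w)\in X'_a\setminus Q'$ then $a\in\Lambda(v)\cap A_w$, so $(Q',\Lambda')$ is a state.

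To lift, let $Z^*_w=\{v\mid(v,w)\in Q^*\}$, and let $P_w$ consist of the edges of $\delta(Z^*_w)$ whose outer end is in the domain of $\pi_w$. Put
$$
Q^+=H'\cup\bigcup_w{\tt FLOOD}(Z^*_w,P_w).
$$
The edges of the sets $P_w$ have distinct images, all leaving $Q^*\setminus\{s\}$. Hence $\sum_wc(P_w)\le c'(Q^*)+c'(s)$, and Lemma~\ref{lem:flood} gives~\eqref{eq:lift}.

For $v\in Q\setminus Q^+$, let $\Lambda^+(v)$ be the union of the lists $\Lambda^*(v,w)$ over all $w$ with $v\in Z_w\setminus Z^*_w$. Suppose that $v\in X_a$ and $a\in A_w$. Since $v\notin H'$, we have $v\in Z_w$. Since $\pi_w$ is defined on $X_a$, Lemma~\ref{lem:flood} gives $X_a\cap Z^*_w\subseteq Q^+$, so $v\notin Z^*_w$. Thus $(v,w)\in X'_a\setminus Q^*$ and $a\in\Lambda^+(v)$.
\end{proof}

\myparagraph{A crude multiway cut}
A {\em multiway cut} is a partition $(V_a)_{a\in T}$ of the vertices with $a\in V_a$. Its weight is the weight of the edges between different parts. The least possible weight lies between $N/2$ and $N$, and the minimum isolating cuts yield a multiway cut of weight at most $N$~\cite{Dahlhaus}. We need a much cheaper and much weaker approximation, which is given in Section~\ref{sec:details}.

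\begin{lem}\label{lem:partition}
There is $\alpha=2^{O(\log^2L)}$ such that, at cost $O(M\log^2L)$, one can find a multiway cut of $G-s$ whose weight is at most $\alpha N(G-s)$ with probability at least $3/4$.
\end{lem}

\myparagraph{The recursion}
We may assume that $L$ exceeds a suitable constant, since otherwise the input has bounded size. Put
$$
D=\lceil\sqrt{\log L}\,\rceil,\qquad\ell=2^{D+2},\qquad r=3D+4 .
$$
Let $\beta$ be a power of $4$ with $\log\beta=\Theta(\log^2L)$ and $\beta\ge\max\{\alpha,\,4\cdot3^r\}$. Put
$$
b=\lceil(L/\log\beta)^{1/D}\rceil,\qquad\gamma_d=\beta^{\,b^d}\quad(0\le d\le D).
$$
For large $L$ we have $D<b\le2^D$. It follows that
\begin{equation}
b\ell^2\le2^r\le\beta,\qquad 2^L\le\gamma_D\le2^{3L},
\label{eq:params}
\end{equation}
where the last inequality uses $(b/(b-1))^D\le3$. Algorithm~\ref{alg:shrink} decreases a bound $\Delta$ on $c(Q)$ by the factor $\gamma_d$. If $F=\varnothing$ it returns at once.

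\begin{algorithm}[h]
\caption{~~${\tt SHRINK}_d(G,Q,\Lambda,\Delta)$}\label{alg:shrink}
\begin{algorithmic}[1]
\IF{$d=0$}
\STATE run ${\tt ZONES}(G,\{s\},25\log\beta)$; let $G_1$ be the reduced child (its state is trivial)
\STATE run ${\tt ZONES}(G_1,\{s\},6\log\beta)$; let $G_2$ be the child of $G_1$
\STATE find a multiway cut $(V_a)$ of $G_2-s$ by Lemma~\ref{lem:partition}
\STATE in $G_2$, compute $W_a={\tt FLOOD}(V_a\setminus\{a\},P_a)$ for each $a$, where $P_a$ consists of the edges leaving $V_a\setminus\{a\}$ that do not end at $a$
\STATE let $Q_2=\{s\}\cup\bigcup_aW_a$, and give the free vertices of $V_a\setminus W_a$ the list $\{a\}$
\STATE lift this state to $G_1$, and then to a state $(Q^+,\Lambda^+)$ of $G$
\STATE if $c(Q^+)\le\Delta/\beta$ return $(Q^+,\Lambda^+)$; otherwise discard it and go to line 2
\ELSE
\FOR{$i=0,\ldots,2b-1$}
\STATE put $\gamma=\gamma_{d-1}$, $\Delta_i=\Delta\gamma^{-i/2}$ and $\mu_i=\Delta_i\gamma^{-81}/M$
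\STATE find $R_i$ minimizing $c(R)-\mu_i\vol(R\setminus\{s\})$ subject to $s\in R\subseteq F\cup\{s\}$
\STATE run ${\tt ZONES}(G,R_i,r)$; let $G'$ be the full child, with state $(Q',\Lambda')$
\STATE replace $(Q,\Lambda)$ by the lift of ${\tt SHRINK}_{d-1}(G',Q',\Lambda',3\Delta_i)$
\ENDFOR
\STATE return $(Q,\Lambda)$
\ENDIF
\end{algorithmic}
\end{algorithm}

Line 12 is one minimum cut between $s$ and $T$, after joining $s$ to each free vertex $v$ by an edge of weight $\mu_i\vol(\{v\})$. It hides the part of the graph that is too weakly attached to matter at scale $\Delta_i$. Line 13 removes most of the vertices that already have lists. As a result, the $2b$ children have expected total volume only $O(M)$.

\begin{thm}\label{th:shrink}
Let $0\le d\le D$ and $\Delta>0$. Let $(Q,\Lambda)$ be a state with lists of size at most $\ell$, and suppose that
$$
c(Q)\le\Delta,\qquad c(s)\le\Delta\gamma_d^{-80}.
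$$
Then ${\tt SHRINK}_d$ returns a state $(Q^+,\Lambda^+)$ with $c(Q^+)\le\Delta/\gamma_d$. Each output list either equals the input list of the same vertex or has size at most $2^{d+2}$. The expected cost is at most $K^{d+1}b\ell M\log\beta$, where $K$ is an absolute constant.
\end{thm}

\subsection{Proof of Theorems~\ref{th:lists} and~\ref{th:shrink}}

\myparagraph{Theorem~\ref{th:shrink}, case $d=0$}
We first check that line 6 defines a state. Let $a'\ne a$. The set $X_{a'}$ of the instance $G_2$ does not contain $a$. So Lemma~\ref{lem:flood} applies in line 5 and gives $X_{a'}\cap V_a\subseteq W_a$, as required. By Lemma~\ref{lem:lift}, line 7 produces a state of $G$ whose new lists have size at most $4$.

It remains to bound the probability of success in line 8. Write $c_1$ and $c_2$ for the weights in $G_1$ and $G_2$. Let $H'$ and $H''$ be the sets returned by {\tt ZONES} in lines 2 and 3. Lemma~\ref{lem:zones}(a,b) gives
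\begin{equation}
c(H')\le\beta^{50}c(s)\le\Delta\beta^{-30},\qquad c_1(H'')\le\beta^{12}c_1(s),\qquad c_2(s)\le2c_1(H'').
\label{eq:helpers}
\end{equation}

Every free vertex of $G_1$ is a pair $(u,w)$ with $u\in Q$, and each $u$ has at most two such pairs. An edge of $G_1$ at a terminal is therefore an image of an edge of $\delta(Q)$, and so $N(G_1)\le2\Delta$. An edge of $G_1$ at $s$ is an image either of an edge of $\delta(H')$, or of an edge of $\delta(Q)$ whose outer end is ambiguous. A given list contains two labels of the same color with probability at most $\ell^2\beta^{-25}\le\beta^{-24}$. Hence
$$
\E c_1(s)\le2\Delta\beta^{-30}+2\Delta\beta^{-24}\le4\Delta\beta^{-24}.
$$
The graph $G_2-s$ is the disjoint union of the graphs $G_1[A_w\cup Z_w]$ from line 3. We apply Lemma~\ref{lem:decay} with $p=\beta^3$, conditionally on $G_1$, and obtain
$$
\E N(G_2-s)\le42\Delta\beta^{-3}+24\beta^{21}\cdot4\Delta\beta^{-24}=138\Delta\beta^{-3}.
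$$

Let $C$ be the weight of the multiway cut in line 4. Then $\sum_ac_2(P_a)\le2C+c_2(s)$, so $c_2(Q_2)\le4C+3c_2(s)$. Two applications of~\eqref{eq:lift}, together with~\eqref{eq:helpers}, give
$$
c(Q^+)\le16C+O(\beta^{12})\,c_1(s)+\Delta\beta^{-30}.
$$
If we replace $C$ by $\beta N(G_2-s)$, the right-hand side has expectation $O(\Delta\beta^{-2})$. As $\beta$ is large, it then exceeds $\Delta/\beta$ with probability at most $1/4$. By Lemma~\ref{lem:partition}, $C>\beta N(G_2-s)$ also has probability at most $1/4$. So each attempt succeeds with probability at least $1/2$. An attempt costs $O((\ell+\log\beta)M)$.

\myparagraph{Theorem~\ref{th:shrink}, case $d\ge1$: correctness}
Let $Q_i$ be the set $Q$ at the start of iteration $i$. We show by induction that $c(Q_i)\le\Delta_i$. This suffices, because $\Delta_{2b}=\Delta/\gamma_d$.

Since $b\ge2$, we have $c(s)\le\Delta\gamma^{-80b}\le\Delta_i\gamma^{-81}$. Comparing $R_i$ with $\{s\}$ gives $c(R_i)\le c(s)+\mu_iM\le2\Delta_i\gamma^{-81}$. By Lemma~\ref{lem:zones}(a,b), the full child satisfies
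$$
c'(s)\le2c(H')\le4\cdot3^r\Delta_i\gamma^{-81}\le\Delta_i\gamma^{-80},\qquad c'(Q')\le2c(Q_i)+c'(s)\le3\Delta_i .
$$
So the recursive call meets the hypotheses of the theorem, and it returns a state with boundary weight at most $3\Delta_i/\gamma$. By~\eqref{eq:lift},
$$
c(Q_{i+1})\le7\Delta_i/\gamma\le\Delta_{i+1}.
$$
Pairs in $Q'$ have no input list, so their output lists have size at most $2^{d+1}$. Each list created by the lift therefore has size at most $2^{d+2}\le\ell$.

\myparagraph{Theorem~\ref{th:shrink}, case $d\ge1$: cost}
We use two standard properties of the parametric cuts $R_i$. Let $s\in S\subseteq F\cup\{s\}$. Optimality of $R_i$ and submodularity give
\begin{equation}
\mu_i\vol(S\setminus R_i)\le c(S\cup R_i)-c(R_i)\le c(S)-c(S\cap R_i).
\label{eq:param}
\end{equation}
First, this shows that $\vol(S\setminus R_i)\le c(S)/\mu_i$. Second, take $S=R_{i+1}$. By the optimality of $R_{i+1}$, the right-hand side of~\eqref{eq:param} is at most $\mu_{i+1}\vol(R_{i+1}\setminus R_i)$. As $\mu_{i+1}<\mu_i$, it follows that $R_{i+1}\subseteq R_i$.

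For $i\ge164$ we have $\mu_{i-164}=\Delta_i\gamma/M$. The first property then gives
$$
\vol(Q_i\setminus R_i)\le\vol(Q_i\setminus R_{i-164})+\vol(R_{i-164}\setminus R_i)\le M/\gamma+\vol(R_{i-164}\setminus R_i).
$$
By the second property, a vertex lies in at most $164$ of the sets $R_{i-164}\setminus R_i$. For $i<164$ we use the trivial bound $M$. Since $\gamma\ge b$, we obtain $\sum_i\vol(Q_i\setminus R_i)\le330M$.

A free vertex of the $i$-th child is one of at most two pairs of a vertex that lies in $Q_i\setminus R_i$ or is ambiguous. The colors in iteration $i$ are independent of the current lists. So a given vertex is ambiguous with probability at most $\ell^22^{-r}\le1/b$. The expected total volume of the free vertices of all $2b$ children is therefore at most $2\cdot330M+4M=664M$.

The work outside the recursive calls costs $O(b(r+\ell)M)$. The inductive bound is linear in the volume, so the expected cost is at most $(O(1)+664K^d)\,b\ell M\log\beta$. This proves the theorem for a large enough $K$.\qed

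\myparagraph{Theorem~\ref{th:lists}}
Delete the edges between terminals, which does not affect~\eqref{eq:anchored}, and add an isolated vertex $s$. For each terminal take any set $X$ as in the theorem and add $s$ to it. This gives an instance, and the algorithm does not depend on which sets were taken.

Run ${\tt SHRINK}_D$ from the trivial state with $\Delta=2^{L-1}$. By~\eqref{eq:params}, the result has $c(Q^+)\le1/2$, and so $c(Q^+)=0$. For $W=X_a\cap Q^+\cap F$ we then have $c(W,X_a\setminus W)=0$, and \eqref{eq:anchored} forces $W=\varnothing$. We may therefore give the free vertices of $Q^+$ empty lists. All other lists have size at most $\ell$.

Each of $K^{D+1}$, $b$, $\ell$ and $\log\beta$ is $2^{O(D)}=2^{O(\sqrt{\log\log(mU)})}$, which gives the bound on the cost. The claims about individual maxflow problems are checked in Section~\ref{sec:details}.\qed

\subsection{Proof of Lemmas~\ref{lem:zones} and~\ref{lem:decay}}\label{sec:zones}

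In a connected graph, minimum isolating cuts of three different terminals have no common vertex. This fact underlies the algorithm of~\cite{HHS}. Lemma~\ref{lem:zones}(b) is a quantitative version for cuts that share a source set.

\begin{proof}[Proof of Lemma~\ref{lem:zones}]
Part (a) holds after every round by construction. Each zone is used in two cut problems of the next round, so a round costs $O(M)$. Part (c) also holds after every round, by induction and Lemma~\ref{lem:contain}.

\smallskip\noindent{\bf Part (b)~}
Consider one round. Write $H$ for $H_{j-1}$ and $S_1,\ldots,S_q$ for the sets found in line 4. We show that $c(H_j)\le3c(H)$. If $q=2$ then $H_j=H$, so assume $q\ge4$. Let $n(v)$ be the number of sets $S_i$ that contain $v$, and put
$$
B_t=H\cup\{v\mid n(v)\ge t\}\qquad(3\le t\le q+1).
$$
Thus $B_3=H_j$ and $B_{q+1}=H$.

Fix $t\in\{4,\ldots,q+1\}$ and let $W=\{v\notin B_t\mid n(v)\ge2\}$. This set avoids $H$ and the terminals. So $S_i\setminus W$ is feasible in line 4, and $c(S_i\setminus W)\ge c(S_i)$. Let $\psi(v)$ be the number of sets among $B_3,\ldots,B_{t-1}$ that contain $v$. It equals $t-3$ on $B_t$, $n(v)-2$ on $W$, and $0$ elsewhere.

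Remove $W$ from all the $S_i$. We claim that the number of sets cutting an edge $\{u,v\}$ increases by at most
\begin{equation}
(t-1)\,[\{u,v\}\in\delta(B_t)]-|\psi(u)-\psi(v)|.
\label{eq:change}
\end{equation}
Before the removal, that number is at least $|n(u)-n(v)|$. There are four cases.
\begin{itemize}
\item If $u,v\in W$, the new number is $0$. The increase is at most $-|n(u)-n(v)|$, which equals~\eqref{eq:change}.
\item If $u\in B_t$ and $v\in W$, the new number is $n(u)$. The increase is at most $n(v)$, which equals~\eqref{eq:change}.
\item If $u\in W$ and $v\notin W\cup B_t$, the new number is $n(v)\le1$. The increase is at most $2-n(u)$, which equals~\eqref{eq:change}.
\item If $u,v\notin W$, nothing changes, and \eqref{eq:change} is $0$ or $2$.
\end{itemize}
Put $\sigma_t=c(B_3)+\dots+c(B_t)$. The sets $B_t$ are nested, so summing~\eqref{eq:change} with the edge weights gives $0\le(t-1)c(B_t)-\sigma_{t-1}$. For $t\le q$ this says that $\sigma_{t-1}/(t-1)\le\sigma_t/t$. For $t=q+1$ it says that $\sigma_q/q\le c(H)$. Hence $c(B_3)/3\le c(H)$.

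\smallskip\noindent{\bf Part (d)~}
Let $I_a$ be a minimal set attaining $\nu_a(G)$. It is anchored in $\{a\}$. By part (c) after round $r-1$, the set $H_{r-1}\cup\bigcup_{a\in A_w}I_a$ is feasible for the problem that defines $S_w$. So $c(S_w)\le c(H_{r-1})+\sum_{a\in A_w}\nu_a(G)$. Finally, $A_w\cup Z_w=S_w\setminus H_r$ has boundary weight at most $c(S_w)+c(H_r)$, and part (b) applies.
\end{proof}

For Lemma~\ref{lem:decay} we use the following classical result. It enters only the analysis, and the algorithm never computes a multiflow.

\begin{thm}[Lov\'asz~\cite{Lovasz}, Cherkassky~\cite{Cherkassky}]\label{th:LC}
In a graph $G$ with terminals there are paths $P$, each joining two distinct terminals, and values $\xi_P\ge0$ with the following properties. For every edge $e$, $\sum_{P\ni e}\xi_P\le c(e)$. For every terminal $a$, the paths with an end at $a$ have total value $\nu_a(G)$.
\end{thm}

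\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Write $N=N(G)$, $q=p^2$, $\theta=3/p$ and $J_w=A_w\cup Z_w$. There are $q$ colors, so Lemma~\ref{lem:zones}(d) gives
\begin{equation}
\sum_wc(J_w)\le N+\eta,\qquad\mbox{where }\eta=2p^6c(H).
\label{eq:nearmin}
\end{equation}
For a terminal $a$ and a vertex $v$, define
$$
h_a(v)=\Pr[v\in J_{\chi(a)}].
$$
Then $h_a(a)=1$, and $h_a(a')=1/q<\theta$ for every other terminal $a'$. Let $\varphi_a$ be $h_a$ truncated to the interval $[2\theta,3\theta]$. For an edge $e=\{u,v\}$ write $\nabla_a(e)=|\varphi_a(u)-\varphi_a(v)|$.

\smallskip\noindent{\bf Step 1: level sets.~}
Choose $\tau$ uniformly from $(2\theta,3\theta)$, independently of the colors. The set $\{v\mid h_a(v)\ge\tau\}$ contains $a$ and no other terminal. It cuts $e$ with probability $\nabla_a(e)/\theta$. When it does, the outer end of $e$ lies in $J_{\chi(a)}$ with probability less than $3\theta$. Intersecting this set with $J_{\chi(a)}$ and summing over $a$, we get
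\begin{equation}
\E\sum_wN(G[J_w])\le3\sum_a\sum_ec(e)\nabla_a(e).
\label{eq:level}
\end{equation}

\smallskip\noindent{\bf Step 2: few terminals matter at an edge.~}
Fewer than $p$ terminals have $h_a(v)\ge\theta$ at any vertex $v$. Indeed, suppose that $p$ terminals do, and count those among them with $v\in J_{\chi(a)}$. The expected count is at least $p\theta=3$. But $v$ lies in at most two sets $J_w$, so the count is at most $2$ plus the number of equally colored pairs among the $p$ terminals. This has expectation less than $2+p^2/(2q)=5/2$, a contradiction.

Call an edge {\em relevant} for $a$ if $h_a\ge\theta$ at one of its ends. Each edge is relevant for fewer than $2p$ terminals, and $\nabla_a$ vanishes on the edges that are not relevant for $a$.

\smallskip\noindent{\bf Step 3: few crossings are spare.~}
Fix a multiflow as in Theorem~\ref{th:LC}, independently of the colors. Then $2\sum_P\xi_P=N$. Let $c^0(e)=c(e)-\sum_{P\ni e}\xi_P$ be the unused capacity of $e$.

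A {\em crossing} of $P$ is a pair $(e,w)$ with $e\in P\cap\delta(J_w)$. If exactly one end of $P$ has color $w$, then $P$ must leave $J_w$. In that case we call the first crossing of color $w$, counted from that end, {\em forced}. All other crossings are {\em spare}. Let $z(P,e)$ be the expected number of spare crossings of $P$ at $e$. Let $z^0(e)$ be the expected number of colors $w$ with $e\in\delta(J_w)$.

A path has two forced crossings with probability $1-1/q$, and none otherwise. Subtracting their contribution from~\eqref{eq:nearmin} gives
\begin{equation}
\sum_P\xi_P\sum_{e\in P}z(P,e)+\sum_ec^0(e)z^0(e)\le\eta+N/q.
\label{eq:spare}
\end{equation}

\smallskip\noindent{\bf Step 4: variation along a path.~}
Let $z_a(P)$ be the sum of $z(P,e)$ over the edges of $P$ that are relevant for $a$. We claim that
\begin{equation}
\sum_{e\in P}\nabla_a(e)\le2z_a(P)+\theta\,[a\mbox{ is an end of }P].
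\label{eq:path}
\end{equation}

Suppose first that $a$ is an end of $P$, and walk along $P$ from $a$. A step that enters $J_{\chi(a)}$ is always a spare crossing. So on an edge $e$ the function $h_a$ increases by at most $z(P,e)$, and the increases of $\varphi_a$ sum to at most $z_a(P)$. Since $\varphi_a$ starts at $3\theta$ and ends at $2\theta$, \eqref{eq:path} follows.

Now suppose that $a$ is not an end of $P$. There is at most one forced crossing of color $\chi(a)$, and it exists with probability at most $2/q$. On each edge $e$, the variation of $h_a$ is at most $\Pr[e\in\delta(J_{\chi(a)})]$. So the total variation of $h_a$ on the relevant edges of $P$ is at most $z_a(P)+2/q$. If $\varphi_a$ is constant on $P$, there is nothing to prove. Otherwise $h_a$ rises from below $\theta$ to above $2\theta$ along a stretch of relevant edges. Then $z_a(P)\ge\theta-2/q\ge2/q$, and the variation is at most $2z_a(P)$. This proves~\eqref{eq:path}.

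\smallskip\noindent{\bf Step 5: summing up.~}
By Step 2, $\sum_az_a(P)\le2p\sum_{e\in P}z(P,e)$ and $\sum_a\nabla_a(e)\le2p\,z^0(e)$. Split $c(e)$ into the path values and $c^0(e)$. Then \eqref{eq:spare} and~\eqref{eq:path} give
$$
\sum_a\sum_ec(e)\nabla_a(e)\le\theta N+4p(\eta+N/q)=7N/p+8p^7c(H).
$$
Together with~\eqref{eq:level}, this proves the lemma.
\end{proof}

\section{Implementation details}\label{sec:details}

\myparagraph{The crude multiway cut}
We shrink the graph until the logarithmic algorithm becomes affordable. Trading accuracy for size in this way is familiar from approximate maxflow algorithms such as~\cite{Peng}. We use two published results about a graph with $n'$ vertices, $m'$ edges and integer weights.
\begin{itemize}
\item With high probability, a reweighted subgraph with $O(n'\log n')$ edges that preserves all cuts within a factor $1\pm\frac12$ can be found in time $O(m'\,{\rm A}^{-1}(n')\log(2+m'/n'))$, where ${\rm A}^{-1}$ is the inverse Ackermann function \cite[Theorem 1.1]{FdV}.
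\item All minimum isolating cuts can be found with $O(\log n')$ maxflow computations of size $O(m'+n')$ and $O((m'+n')\log n')$ further time \cite[Theorem 2.2]{LP}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Work in $G-s$ and put $\kappa=L^2$. While there are more than $2M/\kappa$ non-terminals, perform the following variant of Bor\r{u}vka's contraction step.

Call a non-terminal {\em light} if it has at most $\kappa$ incident edges. The degrees of the non-terminals sum to at most $M$, so at least half of them are light. Isolated ones are assigned to an arbitrary part and deleted. Each other light vertex selects its heaviest edge, with ties broken by a fixed order. The selected edges form a forest. Two-color this forest and take the color class with more light vertices. Merge each light vertex of that class into the other end of its selected edge, and discard loops. These other ends belong to the other class, so they do not move.

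A step takes time $O(M)$ and removes at least a quarter of the non-terminals. So there are $O(\log\kappa)$ steps. Each step multiplies the optimal weight of a multiway cut by at most $1+\kappa$. To see this, take an optimal partition and move each merged vertex to the part of its target. A vertex changes part only if its selected edge was cut, and the edges at that vertex weigh at most $\kappa$ times as much as the selected edge. No edge is charged twice. The total loss is thus $(1+\kappa)^{O(\log\kappa)}=2^{O(\log^2L)}$.

If no non-terminal remains, we are done. Otherwise merge parallel edges and delete the edges between terminals. At each non-terminal, delete all edges to terminals except a heaviest one. A multiway cut leaves at most one of these edges uncut at each non-terminal, so the total deleted weight is at most the optimum. At most $4M/\kappa$ non-isolated vertices remain. Discard the others, and pad the graph to $n'=\lceil4M/\kappa\rceil$ vertices.

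Now sparsify the graph, unless $n'$ is bounded by a constant. This takes time $O(M\log^2L)$ and, with probability at least $3/4$, gives a valid sparsifier with $O(n'L)=O(M/L)$ edges. If the time, the size or the weights exceed the bounds for a successful run, return any partition. Multiply the weights of the sparsifier by its number of edges and round them up. Its non-zero cuts had weight at least $1/2$, so the rounding distorts cuts by at most a constant factor.

The minimum isolating cuts of this graph cost $O(L\cdot M/L)=O(M)$, and they give a 2-approximate multiway cut of it. The weight of a multiway cut is half the sum of the boundary weights of its parts, so the sparsifier preserves it up to a constant factor. Restoring the deleted edges and undoing the contractions gives a multiway cut of $G-s$ within a factor $2^{O(\log^2L)}$ of the optimum. The optimum is at most $N(G-s)$.
\end{proof}

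\myparagraph{Empty zones and unused terminals}
A small instance may have far fewer free vertices than colors or terminals. In {\tt ZONES} we process a string $w$ only if its parent zone is non-empty; otherwise $S_w=A_w\cup H_{j-1}$ and $Z_w=\varnothing$. We draw the color of a terminal only if it occurs on an edge or in a list of the current instance. Empty sets are skipped in the calls to {\tt FLOOD}. The costs stated above therefore depend on $M$, and not on $|T|$ or on the number of colors.

\myparagraph{Sizes of the maxflow problems}
Passing to a child at most doubles the volume and the total weight. A chain of children has length at most $D+2$, so both quantities stay within $2^{O(L)}$, as was assumed.

Each connected component of the free vertices of a child lies within one zone. By induction, it consists of copies of distinct vertices of the input graph, so it has volume $O(m)$. The cut problems in {\tt FLOOD}, in {\tt ZONES} and in line 12 of {\tt SHRINK} split over these components, and we solve the pieces separately. The problems in Lemma~\ref{lem:partition} have size $O(M/L)=O(2^Dm/L)=O(m)$. All of these problems are undirected.

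\myparagraph{Capacities}
Apart from the sparsifier, non-integer weights occur only in line 12. There $\mu_i$ has the form $3^j2^t/M$ with $0\le j\le D$ and $|t|=O(L)$, by~\eqref{eq:params}. Clearing the denominator gives integer capacities bounded by $2^{O(L)}=(mU)^{O(1)}$.

\section{Relation to isolating cuts and $k$-submodular functions}\label{sec:isolating}

Theorem~\ref{th:lists} improves the isolating cut lemma of~\cite{LP,AKT} in the same way as it improves~\cite{GK}.

\begin{cor}
Consider an undirected graph of size $m$ with positive integer weights at most $U$ and any number of terminals. The minimal minimum isolating cuts of all terminals can be computed exactly at expected cost $m\cdot2^{O(\sqrt{\log\log(mU)})}$.
\end{cor}
\begin{proof}
The minimal set attaining $\nu_a$ is anchored in $\{a\}$, so it lies in $\{a\}\cup\{v\mid a\in\Lambda(v)\}$. Contract the complement of the latter set to a sink and compute one minimum cut for each terminal. A non-terminal $v$ takes part in $|\Lambda(v)|$ of these problems.
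\end{proof}

Gridchyn and Kolmogorov obtain Kovtun's labeling by minimizing the $k$-submodular function
$$
g(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}\lambda_{ij}\,d(x_i,x_j),\qquad x\in(\calL\cup\{{\bf o}\})^V.
$$
Here $g_i({\bf o})=0$, and $d$ is the metric of the star with center ${\bf o}$ and edges of length one. Our algorithm solves this problem too.

\begin{cor}
A minimizer of $g$ can be computed within the bounds of Theorem~\ref{th:main}.
\end{cor}
\begin{proof}
In the graph from the proof of Theorem~\ref{th:main}, each non-empty $Y_a$ gives a set $Y_a\cup\{a\}$ anchored in $\{a\}$. Suppose that $W=Y_a\cap Y_{a'}$ is non-empty for some $a\ne a'$. By~\eqref{eq:anchored}, more than half of $c(W)$ would go to each of two disjoint sets, which is impossible. So the sets $Y_a$ are disjoint. Since $g(x)=\sum_{a\in\calL}f^a(\{i\mid x_i=a\})$, the labeling that equals $a$ on $Y_a$ and ${\bf o}$ elsewhere minimizes every term.
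\end{proof}

\section{Conclusions}\label{sec:conclusion}

For polynomially bounded integer costs, Kovtun's partial labeling and all minimum isolating cuts reduce to maxflow with expected overhead $(\log m)^{o(1)}$, for any number of labels. The bound concerns the total size of the maxflow problems: the algorithm makes many calls, most of them on small graphs. The result is asymptotic. Its constants are large, we have not implemented it, and for the label counts usual in vision the algorithm of~\cite{GK} remains the one to use.

We do not know whether constant overhead is possible, or whether the randomization and the dependence on $U$ can be removed. Our argument also uses the star structure of the label set. It does not improve the bound of~\cite{GK} for general tree metrics.

\end{document}
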